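# Reaching the Strong Weisfeiler-Leman Test by Rescaling Continuous Edge Directions

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph Neural Networks (GNNs) can handle edges with continuously varying directions by aggregating features with the complex-valued fuzzy Laplacian. Pahng and Hormoz (2025) proved that such networks match a weak form of the Weisfeiler-Leman (WL) test, which sees only sums of edge weights. We show that they match the strong form, which sees every individual edge direction, once the directions are multiplied by a different fixed scalar in each layer. With one Laplacian per layer, a single network of depth $O(N)$ is exactly as expressive as the strong test on all graphs with at most $N$ nodes, simultaneously for all real edge directions and node features. More generally, with $k$ Laplacians per layer and maximum degree $\Delta$, matching $T$ rounds of the strong test takes

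$$\Theta\big(T+\min\{T\Delta,N\}/k\big)$$

layers, for $2\le\Delta<N$ and $3\le T\le N/8$. The lower bound allows arbitrary continuous edge weightings, widths and update functions. The upper bound rests on a new linear bound for color refinement, where the usual smaller-half argument gives $O(N\log N)$. Finally, $k$ Laplacians shared by all layers can reach the strong test on graphs of maximum degree $\Delta$ if and only if $\Delta\le 2k$.

## 1 Introduction

Many GNNs alternate between multiplying the node features by a sparse matrix and transforming the result at each node. Such a network learns about an edge only through the corresponding matrix entry. In the Continuous Edge Direction (CoED) GNN of Pahng and Hormoz (2025), this entry is a unit complex number whose phase describes the direction of the edge. Those authors define a strong and a weak WL test for graphs with such fuzzy edges. Their main theorem is that aggregation with this matrix, the fuzzy Laplacian, attains the weak test.

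The two tests already differ on five nodes. Take the complete graph on $\mathbb Z_5$. Tilt each edge $(i,i+1)$ away from the undirected state by an angle $a$, and each edge $(i,i+2)$ by an angle $b$. Every row of the fuzzy Laplacian sums to $2e^{\mathrm i\pi/4}(\cos a+\cos b)$. Starting from constant features, a network of any size therefore sees only $\cos a+\cos b$. One round of the strong test recovers the multiset $\{\!\{\pm a,\pm b\}\!\}$.

Our key idea is to let successive layers view the same directions at different scales. For instance, layer $l$ can divide every tilt by $l$. The resulting matrix is again a fuzzy Laplacian, so the form and cost of a layer are unchanged. Each layer now supplies a new Fourier sample of the directions around a node.

For two graphs fixed in advance, all but finitely many choices of a single scale in $(0,1]$ already work. The reason is that two different multisets of angles have equal Fourier sums at only finitely many such scales. Edge directions are continuous parameters that move during training, however, so we want one network that works for all of them. A node of degree $\Delta$ then needs about $\Delta/2$ samples to recover its directions. Simulating the strong test round by round thus takes order $N\Delta$ layers, which can be quadratic in $N$. We show that expensive rounds cannot occur often, and that $O(N)$ layers always suffice.

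Our contributions are as follows.

- We prove that one rescaled fuzzy Laplacian per layer attains the strong WL test at depth $O(N)$. With $k$ Laplacians per layer, $T$ rounds take $T+O(\min\{T\Delta,N\}/k)$ layers (Theorem 1).
- We prove that this depth is optimal up to a constant factor among all networks that aggregate linearly with continuous edge weights. When $\Delta\ge32k$, the number of layers beyond $T$ is itself optimal up to a constant factor (Theorem 2).
- We determine the exact degree at which Laplacians shared across layers stop being sufficient (Theorem 3).

## 2 Preliminaries

A *fuzzy graph* is a finite simple graph with a feature $\mathbf f_i\in\mathbb R^D$ at each node and a phase $\theta_{ij}\in[0,\pi/2]$ for each ordered pair of adjacent nodes, where $\theta_{ji}=\pi/2-\theta_{ij}$. We work with the *offsets*

$$\varphi_{ij}=\theta_{ij}-\pi/4\in I:=[-\pi/4,\pi/4],\qquad \varphi_{ji}=-\varphi_{ij}.$$

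The fuzzy Laplacian $\mathbf L_F$ has entry $e^{\mathrm i\theta_{ij}}$ when $j$ belongs to the neighborhood $\mathcal N(i)$, and entry $0$ otherwise. We write $\mathfrak G(N,\Delta)$ for the set of all fuzzy graphs with at most $N$ nodes and maximum degree at most $\Delta$. Logarithms are in base 2, and $\log^+x=\max\{0,\log x\}$.

Both tests start by coloring node $i$ with $\mathbf f_i$. The **strong test** updates colors by

$$C_i^{(t+1)}=\Big(C_i^{(t)},\ \{\!\{(\varphi_{ij},C_j^{(t)}):j\in\mathcal N(i)\}\!\}\Big).$$

The **weak test** keeps the node's own color and, for each color, only the sum of $e^{\mathrm i\theta_{ij}}$ over the neighbors $j$ of that color. With constant features, these are the two tests of Pahng and Hormoz (2025). A test distinguishes two graphs at round $t$ if their multisets of colors at that round differ.

A network *matches $T$ rounds* on $\mathfrak G(N,\Delta)$ if, with one choice of weights, it gives different outputs to every two graphs of this set that the strong test distinguishes at round $T$.

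## 3 Formulation of GNN with Rescaled Edge Directions

### 3.1 Rescaled fuzzy Laplacians

For a *scale* $q\in(0,1]$, define

$$(\mathbf L_q)_{ij}=\begin{cases}\exp\big(\mathrm i(\pi/4+q\varphi_{ij})\big)&\text{if } j\in\mathcal N(i),\\0&\text{otherwise.}\end{cases}\tag{1}$$

The phases $\pi/4+q\varphi_{ij}$ lie in $[0,\pi/2]$, and the two phases of an edge add up to $\pi/2$. Hence $\mathbf L_q$ is the fuzzy Laplacian of the same graph with less pronounced directions, and $\mathbf L_1=\mathbf L_F$. CoED already permits a separate phase matrix in each layer. Equation 1 derives all of these matrices from the input directions, without adding learnable parameters.

### 3.2 Model architecture and expressivity

Layer $l$ uses $k$ scales $q_{l,1},\dots,q_{l,k}$, the main case being $k=1$. Let $\mathbf F$ be the matrix of input features. We set $\mathbf F^{(0)}=\sigma(\mathbf F\mathbf W^{(0)}+\mathbf B^{(0)})$ and, for $1\le l\le L$,

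$$\mathbf F^{(l)}=\sigma\Big(\mathbf F^{(l-1)}\mathbf W^{(l)}_{\rm self}+\sum_{r=1}^k\big(\mathrm{Re}[\mathbf L_{q_{l,r}}]\mathbf F^{(l-1)}\mathbf W^{(l)}_{\leftarrow,r}+\mathrm{Im}[\mathbf L_{q_{l,r}}]\mathbf F^{(l-1)}\mathbf W^{(l)}_{\rightarrow,r}\big)+\mathbf B^{(l)}\Big).\tag{2}$$

Each $\mathbf F^{(l)}$ has rows $\mathbf h_i^{(l)}\in\mathbb R^w$, and each bias matrix has identical rows. The output for a graph is $\sum_i\mathbf h_i^{(L)}$. As in the expressivity theorem of Pahng and Hormoz, the Laplacians are not degree-normalized. The activation $\sigma$ is real analytic on $\mathbb R$ and not a polynomial, for example tanh or softplus.

**Theorem 1.** *There is an absolute constant $K$ with the following property. Fix any pairwise distinct scales $q_{l,r}\in(0,1]$, a width $w\ge N(\Delta+2D)+1$, and a depth*

$$L\ \ge\ \min\Big\{T\Big\lceil\frac{\Delta}{2k}\Big\rceil,\ \ T+\frac{KN}{k}\Big\}.$$

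*For Lebesgue-almost every choice of weights and biases, the network of Equation 2 matches $T$ rounds on $\mathfrak G(N,\Delta)$. It also gives different final features to any two nodes, in graphs of this set, whose strong colors at round $T$ differ.*

*In particular, take $k=1$, $q_{l,1}=1/l$ and $L=(K+2)N$. Then two graphs in $\mathfrak G(N,\Delta)$ receive different outputs if and only if the strong WL test distinguishes them.*

The proof is in Appendices A–C. It gives $K=10^7$, which we have not optimized. It also shows that $K$ may be replaced by $2\log(4N)$.

In outline, a round of the strong test is slow to simulate only if nodes in a newly halved color class see many distinct offsets toward a class that was halved in the preceding round. Each node is in a halved class $O(\log N)$ times, which gives depth $O(N\log N)$. To remove the logarithm, we show that many distinct offsets tie the two classes together, so that later splits in one force splits across much of the other. Many of their nodes can then take part in only a few further bottlenecks. This lets us charge the entire cost to the nodes at a constant amount per node.

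### 3.3 Optimality

Our lower bounds cover a larger family. A *linear-aggregation network* with $k$ operators per layer starts from a function $\mathbf h_i^{(0)}$ of $\mathbf f_i$ and computes

$$\mathbf h_i^{(l)}=\mathrm{UPDATE}^{(l)}\Big(\mathbf h_i^{(l-1)},\ \Big(\sum_{j\in\mathcal N(i)}g_{l,r}(\varphi_{ij})\,\mathbf h_j^{(l-1)}\Big)_{r=1}^k\Big).\tag{3}$$

The functions $g_{l,r}:I\to\mathbb C$ are continuous and may be learned. The widths and update functions are arbitrary, and the output is any function of the multiset of final features. By induction, $\mathbf h_i^{(l)}$ is a function of $C_i^{(l)}$, so no such network exceeds the strong test.

**Theorem 2.** *Let $2\le\Delta<N$ and $3\le T\le N/8$. A linear-aggregation network with $k$ operators per layer that matches $T$ rounds on $\mathfrak G(N,\Delta)$ has depth $L\ge T$. If $\Delta\ge32k$, then*

$$L\ \ge\ T+\frac{\min\{T\Delta,N\}}{256\,k}.$$

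The proof is in Appendix D. When $\Delta<32k$, we have $\min\{T\Delta,N\}/k<32T$. Theorems 1 and 2 therefore give the optimal depth $\Theta(T+\min\{T\Delta,N\}/k)$ for every $k$. Taking $T=\lfloor N/8\rfloor$ shows that the optimal depth for the full test is $\Theta(N)$.

The next theorem shows that the operators must change between layers. It is proved in Appendix E.

**Theorem 3.** *If $\Delta\le2k$, the network of Equation 2 with the same $k$ distinct scales in every layer matches $T$ rounds on $\mathfrak G(N,\Delta)$ at depth $T$, for the width in Theorem 1 and almost all weights.*

*Conversely, suppose that all layers of a linear-aggregation network use the same $k$ fuzzy Laplacians, with phases $\pi/4+\psi_r(\varphi_{ij})$ for continuous odd maps $\psi_r:I\to I$. Then there are two $(2k+1)$-regular graphs on $4k+2$ nodes that the strong test distinguishes in one round and that the network does not distinguish at any depth.*

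In particular, the unmodified fuzzy Laplacian attains the strong test on graphs of maximum degree two and fails on cubic graphs.

## 4 Related Work

Xu et al. (2019) and Morris et al. (2019) related message passing to the WL test. Their results were extended to graphs with finitely many edge types by Barceló et al. (2022) and to directed graphs by Rossi et al. (2024). Refinement by sums of edge weights was studied by Grohe et al. (2014). The closest work is Pahng and Hormoz (2025), from which we take the fuzzy Laplacian, both tests and the form of the layer. Le and Weber (2026) show that a layer with learned edge weights attains edge-labeled refinement on any fixed finite collection of graphs, given enough width and depth. Theorem 1 holds on a continuum of graphs, with one prescribed operator per layer and optimal depth. Networks that evaluate a joint nonlinear function of the edge label and the neighbor's feature on every edge can follow the strong test round by round. They do not aggregate with a Laplacian and fall outside Equation 3.

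Up to the factor $e^{\mathrm i\pi/4}$, the matrix $\mathbf L_q$ is a Hermitian phase matrix of the kind used in magnetic Laplacians (Zhang et al., 2021). The idea of treating several values of $q$ as Fourier samples appears in Huang et al. (2025), who use them in parallel to recover walk counts from positional encodings. Wagstaff et al. (2019) and Corso et al. (2020) showed that encoding $\Delta$ real numbers takes $\Delta$ continuous aggregators. That obstruction underlies Theorem 3 and each link of the chain in Theorem 2. The chain ends in a twist in the style of Cai et al. (1992).

Three further ingredients are borrowed. Appendix A uses classical zero-counting arguments for Chebyshev systems (Karlin and Studden, 1966); Courtney (2010) gives a related uniqueness theorem for integer frequencies. The passage from colors to a finite-width network in Appendix C.2 is an application of the finite witness method of Amir et al. (2023). The smaller-half principle is due to Hopcroft (1971) and is standard in color refinement. For the running time of partition-refinement algorithms, its logarithmic factor is unavoidable (Berkholz et al., 2017). Our main technical contribution, Proposition 1 in Appendix B, removes this factor for the quantity that governs network depth.

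## 5 Conclusion

Rescaling edge directions from layer to layer raises the expressivity of fuzzy-Laplacian networks from the weak WL test to the strong one. A single Laplacian per layer and linearly many layers suffice, and the trade-off between depth and the number of operators is tight up to constants. These results concern separation in exact arithmetic. They do not address numerical precision or training, and we report no experiments.

## A Mathematical properties of the rescaled Laplacians

This appendix determines what $m$ scales reveal about a multiset of offsets. Fix distinct $q_1,\dots,q_m\in(0,1]$. Let $U_m$ be the real span of the functions $\cos(q_rx)$ and $\sin(q_rx)$, which has dimension $2m$. Let $J=(-\pi/2,\pi/2)$.

### A.1 Prescribing sign changes

**Lemma 1.** *Given a compact interval $J'\subset J$ and at most $2m-1$ points in it, some $f\in U_m$ vanishes in $J'$ at exactly these points and changes sign at each of them.*

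*Proof.* We first show that a nonzero $f\in U_m$ has at most $2m-1$ zeros in $J$, counted with multiplicity. For $m=1$, the zeros are simple and spaced $\pi/q_1\ge\pi$ apart.

For $m>1$, the function $c(x)=\cos(q_mx)$ is positive on $J$, and

$$c^{-1}\big(c^2(f/c)'\big)'=f''+q_m^2f\in U_{m-1}.$$

If $f$ had $2m$ zeros, two applications of Rolle's theorem would give this function $2m-2$ zeros. By induction it would vanish identically. Then $f$ would be a sinusoid of frequency $q_m$, which has at most one zero in $J$, a contradiction.

Now add points of $J\setminus J'$ to the given points until there are $2m-1$. By dimension, some nonzero $f\in U_m$ vanishes at all of them. By the bound just proved, these zeros are simple and $f$ has no others in $J$. ∎

### A.2 Recovering a multiset of offsets

**Lemma 2.** *Let $A$ and $B$ be finite multisets in $I$ with $\sum_{a\in A}e^{\mathrm iq_ra}=\sum_{b\in B}e^{\mathrm iq_rb}$ for $r=1,\dots,m$. Then $A=B$ in each of the following cases:*

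*(a) $A$ has fewer than $m$ distinct values;*

*(b) $|A|\le2m$ and $|B|\le2m$, counting multiplicities.*

*Proof.* The hypothesis says that $\sum_Af=\sum_Bf$ for all $f\in U_m$.

(a) Let $S$ be the set of values that occur more often in $A$ than in $B$, so $|S|\le m-1$. Surround the points of $S$ by small disjoint intervals in $J$ that contain no other value of $A$ or $B$. Lemma 1, applied to the endpoints of these intervals, gives $f\in U_m$ that is positive on $S$ and negative at all other values of $A$ and $B$.

Write $A(x)$ and $B(x)$ for the multiplicities of $x$. Every term of $\sum_x(A(x)-B(x))f(x)$ is nonnegative, and the sum is zero. Hence $A=B$.

(b) We first show that $|A|=|B|$. For $x\in I$, let $G(u)=\cos(x\sqrt u)=\sum_j(-1)^jx^{2j}u^j/(2j)!$. On $[0,1]$, the series for $G^{(m)}$ alternates with terms of decreasing magnitude, so $|G^{(m)}|\le x^{2m}m!/(2m)!$. Interpolate $G$ at $q_1^2,\dots,q_m^2$ and evaluate at $u=0$. The Lagrange remainder formula gives coefficients $c_r$, independent of $x$, with

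$$\Big|1-\sum_rc_r\cos(q_rx)\Big|\le\frac{(\pi/4)^{2m}}{(2m)!}\qquad(x\in I).$$

If $|A|\ne|B|$, then $|A|+|B|\le4m-1$. Summing over $A$ and over $B$ and subtracting gives $1\le(4m-1)(\pi/4)^{2m}/(2m)!$. For $m=1$ the right side is $3\pi^2/32<1$. For $m\ge2$ it is less than 1 because $4m-1<(2m)!$. Thus $|A|=|B|$.

Now let $\kappa(x)=\#\{a\in A:a>x\}-\#\{b\in B:b>x\}$. This integer-valued step function vanishes outside $I$ and has total variation at most $4m$. If it is nonzero and has $j$ sign changes, its total variation is at least $2j+2$, so $j\le2m-1$. Lemma 1 then gives $f\in U_m$ with $\int f\kappa>0$. But $f$ has an antiderivative $F\in U_m$, and $\int f\kappa=\sum_AF-\sum_BF=0$. Hence $\kappa=0$ and $A=B$. ∎

## B A linear bound for color refinement

Fix a fuzzy graph with $n$ nodes. Let $P_t$ be its partition into strong color classes at round $t$. Write $[v]_t$ for the class of $v$, and $n_t(v)=|[v]_t|$. For a set $X$ of nodes, let

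$$S(v,X)=\{\!\{\varphi_{vx}:x\in X\cap\mathcal N(v)\}\!\}.$$

Two nodes in one class of $P_t$ stay together in $P_{t+1}$ exactly when their multisets $S(\cdot,X)$ agree for every $X\in P_t$.

For $t\ge1$, a class of $P_t$ is *light* if it has at most half the size of its parent, the class of $P_{t-1}$ that contains it. Each parent has at most one child that is not light. All classes of $P_0$ count as light.

Let $d_t$ be the largest number of distinct values in $S(y,X)$, where $X$ ranges over the light classes of $P_t$ and $y$ over the nodes in light classes of $P_{t+1}$. Set $d_t=0$ if there is no such pair.

**Proposition 1.** $\displaystyle\sum_{t\ge0}d_t\le n\cdot\min\{5\cdot10^6,\ \log(2n)\}.$

For every $t$ with $d_t>0$, fix light classes $X_t\in P_t$ and $Y_{t+1}\in P_{t+1}$ that attain $d_t$. Let the remaining sets $X_t$ and $Y_t$ be empty. We have $d_t\le|X_t|$, and each node lies in at most $1+\log n$ of the sets $X_t$. This proves the bound $n\log(2n)$. The rest of this appendix proves the linear bound.

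### B.1 A constant budget for each node

A *light sequence* is a sequence $W=(W_s)_{s\ge0}$ in which each $W_s$ is empty or a light class of $P_s$. Both $(X_s)$ and $(Y_s)$ are light sequences. For $v\in W_t$, let $\rho_t(v)=\#\{s\ge t:v\in W_s\}$, and define

$$\beta_t^W=\sum_{v\in W_t}\rho_t(v)^{-2}.$$

For a fixed $v$, the numbers $\rho_t(v)$ with $v\in W_t$ are distinct positive integers. Therefore

$$\sum_t\beta_t^W\le2n.\tag{4}$$

For nonempty $A\subseteq W_t$, we have $\sum_{v\in A}\rho_t(v)=\sum_{s\ge t}|A\cap W_s|$. Convexity of $x^{-2}$ then gives

$$\sum_{s\ge t}|A\cap W_s|\le\lambda|A|\quad\Longrightarrow\quad\beta_t^W\ge|A|/\lambda^2.\tag{5}$$

We will bound $d_t$ by a constant multiple of $\beta_t^X+\beta_{t+1}^Y$.

### B.2 Splits spread along edges of low multiplicity

For adjacent nodes $u,v$, let $m_t(u,v)\ge1$ be the multiplicity of $\varphi_{uv}$ in $S(u,[v]_t)$. Both $m_t$ and $n_t$ are nonincreasing in $t$. Put

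$$E_t(u,v)=n_{t+1}(u)\,m_t(u,v).$$

All nodes of $[u]_{t+1}$ have the same multiset of offsets toward $[v]_t$. So $E_t(u,v)$ counts the ordered edges from $[u]_{t+1}$ to $[v]_t$ with offset $\varphi_{uv}$. Reversing an edge counted by $E_{t+1}(v,u)$ produces an edge counted by $E_t(u,v)$. Hence

$$E_{t+1}(v,u)\le E_t(u,v).\tag{6}$$

**Lemma 3.** *Let $W$ be a light sequence, $A$ and $B$ nonempty sets of nodes, $\tau\ge0$ an integer, $p>0$ and $\mu\ge1$. Suppose that*

- *$n_\tau(a)\le p$ for all $a\in A$, and $n_\tau(b)\le|B|$ for all $b\in B$;*
- *each $a\in A$ has a set $B_a\subseteq B$ of at least $|B|/\mu$ neighbors $b$ with $m_\tau(b,a)\le\mu$.*

*Then*

$$\sum_{s\ge\tau}|A\cap W_s|\le|A|\Big(91+15\log\mu+\log^+\frac{p|B|}{|A|^2}\Big).$$

*Proof.* We count pairs $(a,s)$ with $a\in A\cap W_s$. Rounds $\tau,\tau+1,\tau+2$ contribute at most $3|A|$ pairs.

Consider a pair with $s\ge\tau+3$, and let $b\in B_a$. Lightness gives $n_s(a)\le n_{s-1}(a)/2$. Together with (6), this yields

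$$E_s(b,a)\le E_{s-1}(a,b)\le\tfrac12E_{s-2}(a,b)\le\tfrac12E_{s-3}(b,a).$$

Comparing the two ends, we find that at least one of the following holds:

$$m_s(b,a)\le m_{s-3}(b,a)/\sqrt2,\tag{7}$$

$$n_{s+1}(b)\le n_{s-2}(b)/\sqrt2.\tag{8}$$

The same chain also gives

$$|W_s|=n_s(a)\le E_{s-1}(a,b)\le E_{s-3}(b,a)\le\mu\,n_{s-2}(b).\tag{9}$$

Set $\eta=|A|^2/(\mu^3|B|)$. We cover the pairs with $s\ge\tau+3$ by three types.

*Type 1: $|W_s|>\eta$.* For a fixed $a$, these sizes are at most $p$ and shrink by a factor of at least two from one occurrence to the next. The number of such pairs for each $a$ is therefore at most

$$1+\log^+(p/\eta)\le1+3\log\mu+\log^+(p|B|/|A|^2).$$

*Type 2: (7) holds for at least half of the nodes $b\in B_a$.* For fixed $a$ and $b\in B_a$, telescoping gives

$$\sum_{s\ge\tau+3}\log\frac{m_{s-3}(b,a)}{m_s(b,a)}\le3\log\mu.$$

So (7) holds for at most $6\log\mu$ rounds. Averaging over $B_a$ shows that each $a$ is in at most $12\log\mu$ pairs of this type.

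*Type 3: all other pairs.* For $j\ge0$, let $\Sigma_j$ be the set of rounds $s$ that have a pair of this type and satisfy $\eta2^{-j-1}<|W_s|\le\eta2^{-j}$. Put $z=\eta2^{-j-1}/\mu$. By (7)–(9), for each $s\in\Sigma_j$ at least $|B|/(2\mu)$ nodes $b\in B$ satisfy both (8) and $n_{s-2}(b)\ge z$.

Fix $b$, and consider the rounds in one residue class modulo 3 at which it satisfies these two conditions. The values $n_{s-2}(b)$ lie between $z$ and $|B|$, and they fall by a factor of at least $\sqrt2$ each time. Since $1+2\log x\le3\sqrt x$ for $x\ge1$, there are at most $3\sqrt{|B|/z}$ such rounds in each residue class. Double counting gives

$$|\Sigma_j|\le2\mu\cdot9\sqrt{|B|/z}=18\sqrt{2^{j+1}\mu^3|B|/\eta}.$$

The number of pairs of type 3 is therefore at most

$$\sum_{j\ge0}\eta2^{-j}|\Sigma_j|\le18\sqrt2\,\sqrt{\eta\mu^3|B|}\sum_{j\ge0}2^{-j/2}\le87|A|.$$

Adding the four contributions proves the lemma. ∎

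### B.3 Proof of Proposition 1

Fix $t$ with $d=d_t>0$, and write $X=X_t$ and $Y=Y_{t+1}$. The multiset $S(y,X)$ is the same for all $y\in Y$ and has $d$ distinct values.

**Step 1: choosing a subset of $X$.** Give each ordered edge $(y,x)\in Y\times X$ the weight $1/(|Y|\,m_t(y,x))$. This weight depends only on the offset of the edge. For each $y$ and each of the $d$ offsets, the edges from $y$ with that offset have total weight $1/|Y|$.

Let $\omega(x)$ be the total weight of the edges ending at $x\in X$. Then $0\le\omega(x)\le1$ and $\sum_x\omega(x)=d$. Moreover, $\omega(x)$ is determined by $S(x,Y)$, so $\omega$ is constant on each class of $P_{t+2}$ inside $X$. Since

$$\int_0^1\#\{x:\omega(x)\ge u\}\,du=d=\int_0^1\frac d{2\sqrt u}\,du,$$

there is a real number $M\ge1$ for which the set $Z=\{x\in X:\omega(x)\ge1/M\}$ satisfies

$$|Z|\ge d\sqrt M/2.\tag{10}$$

The set $Z$ is a union of classes of $P_{t+2}$.

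**Step 2: finding edges of low multiplicity.** Call an edge $(y,x)\in Y\times Z$ *good* if its offset occurs at most $4M$ times in $S(y,Z)$, and *bad* otherwise. Since $[x]_{t+2}\subseteq Z$, every good edge has

$$m_{t+2}(y,x)\le4M.\tag{11}$$

The bad edges at a node $y$ use at most $|Z|/(4M)$ distinct offsets. So all bad edges together weigh at most $|Z|/(4M)$. Consequently, at least half of the nodes of $Z$ receive weight at most $1/(2M)$ from bad edges. Call this set of nodes $Z'$. Each $x\in Z'$ receives weight at least $1/(2M)$ from good edges, and so it has at least $|Y|/(2M)$ good edges.

**Step 3: charging one of the two sides.** Let

$$p_0=M^2|Z|^2/|Y|,\qquad A=\{x\in Z':n_{t+4}(x)\le p_0\}.$$

In both cases below we use the inequality $x^{1/4}\ge1+\frac16\log x$ for $x\ge1$.

*Case 1: $|A|\ge|Z|/4$.* Apply Lemma 3 to the sequence $(X_s)$ and the set $A$, with $B=Y$, $\tau=t+4$, $p=p_0$ and $\mu=4M$. Step 2 supplies the sets $B_a$, and $p|B|/|A|^2\le16M^2$. Including the rounds $t,\dots,t+3$, we obtain

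$$\frac1{|A|}\sum_{s\ge t}|A\cap X_s|\le4+91+15\log(4M)+\log(16M^2)=129+17\log M\le129M^{1/4}.$$

By (5) and (10),

$$\beta_t^X\ge\frac{|Z|}{4\cdot129^2\sqrt M}\ge\frac d{8\cdot129^2}.$$

*Case 2: $|A|<|Z|/4$.* Now $Z''=Z'\setminus A$ has more than $|Z|/4$ nodes. Put $R=|Y|/|Z|$. For $x\in Z''$ we have $p_0<n_{t+4}(x)\le|Z|$, which implies $R>M^2$. For a good edge $(y,x)$ with $x\in Z''$, (6) and (11) give

$$p_0\,m_{t+3}(x,y)\le E_{t+3}(x,y)\le E_{t+2}(y,x)\le4M|Y|.$$

Hence $m_{t+3}(x,y)\le4R^2/M\le4R^2$.

There are at least $|Z||Y|/(8M)$ such edges, and each $y$ starts at most $|Z|$ of them. Let $A'$ be the set of nodes $y\in Y$ that start at least $|Z|/(16M)$ of them. The other nodes of $Y$ account for at most $|Y||Z|/(16M)$ edges, so $|A'|\ge|Y|/(16M)$.

Apply Lemma 3 to the sequence $(Y_s)$ and the set $A'$, with $B=Z$, $\tau=t+3$, $p=|Y|$ and $\mu=16R^2$. Its hypotheses hold because $\mu\ge\max\{16M,4R^2\}$ and $Z$ is a union of classes of $P_{t+2}$. Also $p|B|/|A'|^2\le256M^2/R\le256$. Including the rounds $t+1$ and $t+2$, we obtain

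$$\frac1{|A'|}\sum_{s\ge t+1}|A'\cap Y_s|\le2+91+15\log(16R^2)+8=161+30\log R\le180R^{1/4}.$$

By (5), (10) and $\sqrt R>M$,

$$\beta_{t+1}^Y\ge\frac{R|Z|}{16M\cdot180^2\sqrt R}\ge\frac{|Z|}{16\cdot180^2}\ge\frac d{32\cdot180^2}.$$

In both cases $d_t\le32\cdot180^2(\beta_t^X+\beta_{t+1}^Y)$. Summing over $t$ and applying (4) to both sequences gives $\sum_td_t\le128\cdot180^2\,n\le5\cdot10^6\,n$. ∎

## C Expressivity of networks using rescaled Laplacians

### C.1 From the rescaled weak test to the strong test

The *rescaled weak test* starts from $c_i^{(0)}=\mathbf f_i$. The color $c_i^{(l)}$ consists of $c_i^{(l-1)}$ and the function

$$(r,\gamma)\ \longmapsto\sum_{j\in\mathcal N(i):\ c_j^{(l-1)}=\gamma}e^{\mathrm iq_{l,r}\varphi_{ij}}.$$

Let $Q_l$ be the partition given by $c^{(l)}$. Then $Q_0=P_0$, and $Q_{l+1}$ refines $Q_l$.

**Lemma 4.** *Suppose that $Q_l$ refines $P_t$, and that the $jk$ scales of layers $l+1,\dots,l+j$ are distinct. If $2jk\ge\Delta$ or $jk>d_t$, then $Q_{l+j}$ refines $P_{t+1}$.*

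*Proof.* Let $y$ and $y'$ share a class of $Q_{l+j}$. They then share a class of $P_t$. Every $X\in P_t$ is a union of classes of each of $Q_l,\dots,Q_{l+j-1}$. Summing over these classes shows that $S(y,X)$ and $S(y',X)$ have equal exponential sums at all $jk$ scales. If $2jk\ge\Delta$, Lemma 2(b) gives $S(y,X)=S(y',X)$ for every $X$, as required.

Suppose instead that $jk>d_t$ and that $P_{t+1}$ separates $y$ from $y'$. Their new classes have the same parent, so one of them is light, say that of $y$. Some $X\in P_t$ has $S(y,X)\ne S(y',X)$.

We may take $X$ to be light. For $t=0$ this is automatic. For $t\ge1$, the two nodes have equal multisets toward the parent of $X$. So their multisets differ toward at least two of its children, and one of those is light.

Now $S(y,X)$ has at most $d_t<jk$ distinct values. Lemma 2(a) gives $S(y,X)=S(y',X)$, a contradiction. ∎

### C.2 Realizing the test with one network

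The next lemma is a form of the finite witness theorem of Amir et al. (2023). We include a proof for completeness.

**Lemma 5.** *Let $\Phi:\mathbb R^p\times\mathbb R^s\to\mathbb R$ be analytic and let $w>p$. For almost every $(u_1,\dots,u_w)\in(\mathbb R^s)^w$, each $\xi$ with $\Phi(\xi,u_1)=\dots=\Phi(\xi,u_w)=0$ satisfies $\Phi(\xi,\cdot)\equiv0$.*

*Proof.* Suppose that $\Phi(\xi,\cdot)\not\equiv0$ vanishes at every $u_a$. By analyticity, it vanishes there to finite order. So there are multi-indices $\alpha_a$ with

$$\partial_u^{\alpha_a}\Phi(\xi,u_a)=0,\qquad\nabla_u\partial_u^{\alpha_a}\Phi(\xi,u_a)\ne0\qquad(a=1,\dots,w).$$

For fixed multi-indices, the $w$ equations have independent gradients, since only the $a$-th involves $u_a$. These conditions therefore define a manifold of dimension $p+ws-w<ws$. Its projection to $(u_1,\dots,u_w)$ has measure zero, and there are countably many choices of multi-indices. ∎

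**Lemma 6.** *Let $w\ge N(\Delta+2D)+1$, and fix any scales. For almost all weights in Equation 2, the following holds for every two graphs in $\mathfrak G(N,\Delta)$. Two of their nodes have equal features $\mathbf h^{(l)}$ exactly when they have equal colors $c^{(l)}$. The two outputs are equal exactly when the two multisets of colors $c^{(L)}$ are equal.*

*Proof.* We first note that, for finitely many real numbers $\lambda_j$ and vectors $\mathbf z_j$,

$$\sum_j\lambda_j\sigma(\mathbf z_j\cdot\mathbf u+b)=0\ \text{ for all }\mathbf u,b\quad\Longrightarrow\quad\sum_j\lambda_j\delta_{\mathbf z_j}=0,\tag{12}$$

where $\delta_{\mathbf z}$ is the unit mass at $\mathbf z$. To see this, merge equal vectors and choose $\mathbf u$ so that the numbers $\mathbf z_j\cdot\mathbf u$ are distinct. Replace $\mathbf u$ by $x\mathbf u$ and differentiate $\nu$ times at $x=0$. This gives $\sigma^{(\nu)}(b)\sum_j\lambda_j(\mathbf z_j\cdot\mathbf u)^\nu=0$ for all $\nu\ge0$ and all $b$. No derivative of $\sigma$ vanishes identically, so the Vandermonde determinant proves (12).

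There are finitely many pairs of underlying graphs, so we may fix one pair and work on its disjoint union. Let $\xi\in\mathbb R^p$ list the input features and one offset per edge. Then $p\le N\Delta+2ND<w$.

Let $\mathbf z_j^{(0)}=\mathbf f_j$. For $l\ge1$, let $\mathbf z_j^{(l)}$ be the concatenation of $\mathbf h_j^{(l-1)}$ and the real and imaginary parts of the messages received by $j$ in layer $l$. Each coordinate of $\mathbf h_j^{(l)}$ has the form $\sigma(\mathbf z_j^{(l)}\cdot\mathbf u+b)$, with its own parameters $(\mathbf u,b)$. Once the earlier weights are fixed, $\mathbf z_j^{(l)}$ is analytic in $\xi$ on all of $\mathbb R^p$.

Take any real analytic coefficients $\lambda_j(\xi)$. By Lemma 5 and (12), for almost all weights of layer $l$ and for every $\xi$,

$$\sum_j\lambda_j(\xi)\,\mathbf h_j^{(l)}=0\quad\Longleftrightarrow\quad\sum_j\lambda_j(\xi)\,\delta_{\mathbf z_j^{(l)}}=0.\tag{13}$$

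We apply this to the following finitely many coefficient vectors:

1. the difference of the indicator vectors of two nodes;
2. for $l<L$, the difference of two rows of $\mathrm{Re}[\mathbf L_{q_{l+1,r}}]$, or of two rows of $\mathrm{Im}[\mathbf L_{q_{l+1,r}}]$;
3. the vector equal to $1$ on the first graph and $-1$ on the second.

The set of all network weights for which (13) fails is measurable, being the projection of the intersection of a closed set and an open set. By Fubini's theorem, almost all weights satisfy all these instances of (13) in all layers.

We now argue by induction on $l$. Suppose that $\mathbf z^{(l)}$ induces the partition $Q_l$, as it does for $l=0$. By item 1, so does $\mathbf h^{(l)}$. By item 2, two nodes receive the same messages in layer $l+1$ exactly when their exponential sums toward each class of $Q_l$ agree. Hence $\mathbf z^{(l+1)}$ induces $Q_{l+1}$. Item 3 at $l=L$ gives the statement about outputs. ∎

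### C.3 Proof of Theorem 1

Fix weights as in Lemma 6. Take any two graphs in $\mathfrak G(N,\Delta)$ and form their disjoint union, which has $n\le2N$ nodes.

By Lemma 4, the step from $P_t$ to $P_{t+1}$ takes at most $\lceil\Delta/(2k)\rceil$ layers, which gives the first bound in the theorem. The same step also takes at most $1+\lfloor d_t/k\rfloor$ layers. By Proposition 1,

$$\sum_{t<T}\big(1+\lfloor d_t/k\rfloor\big)\le T+\frac Nk\min\{10^7,\ 2\log(4N)\}.$$

So $Q_L$ refines $P_T$ for the stated depth, with $K=10^7$. Nodes with different strong colors at round $T$ therefore have different colors $c^{(L)}$. Likewise, graphs with different multisets of strong colors have different multisets of colors $c^{(L)}$. Lemma 6 transfers both statements to the network.

Finally, the partitions $P_t$ of the union stabilize by round $2N$. Taking $T=2N$ and $k=1$ shows that depth $(K+2)N$ separates every pair that the strong test ever distinguishes. The converse holds because $\mathbf h_i^{(L)}$ is a function of $C_i^{(L)}$. ∎

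## D Fewer layers are not sufficient

All graphs in this appendix and the next have constant node features. We use the following standard observation.

**Lemma 7.** *Let $g:I\to\mathbb R^m$ be continuous and let $s>m$. There are two different $s$-element sets $A,B\subset(0,\pi/4)$ with $\sum_Ag=\sum_Bg$.*

*Proof.* The increasing $s$-tuples in $(0,\pi/4)$ form a nonempty open subset of $\mathbb R^s$. By invariance of domain, no continuous map from this set to $\mathbb R^m$ is injective. ∎

### D.1 At least $T$ layers are needed

Set all offsets to zero. Compare a path on $2T+1$ nodes with the disjoint union of a triangle and a path on $2T-2$ nodes. At round $t$, the strong color of a node encodes exactly the unordered pair of its distances to the two ends, each truncated at $t$. Both distances are infinite on the triangle.

At round $T-1$, each graph has two nodes of type $\{j,T-1\}$ for every $0\le j\le T-2$, and three nodes of type $\{T-1,T-1\}$. So no network with fewer than $T$ layers distinguishes them. At round $T$, the first graph has one node of type $\{T,T\}$ and the second has three. Hence $L\ge T$.

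### D.2 A chain of delays

Assume $\Delta\ge32k$. Fix the edge functions $g_l=(g_{l,r})_{r\le k}$ of the network, and set $g_l=0$ for $l>L$. We build a chain of blocks along which a split travels. The strong test advances one block per round, while the network is held up at each of the first $u-1$ links. Let

$$s=2\lfloor\Delta/16\rfloor,\qquad p=\Big\lfloor\frac{s-1}{2k}\Big\rfloor,\qquad u=\min\Big\{T-1,\Big\lfloor\frac N{4s}\Big\rfloor\Big\}.$$

Then $s\ge4k$ and $\Delta/16\le s\le\Delta/8$. It follows that $p\ge(s-2k)/(2k)\ge s/(4k)$, that $u\ge2$, and that $u\ge\min\{T/2,N/(8s)\}$. Therefore

$$(u-1)p\ge\frac{us}{8k}\ge\frac{\min\{T\Delta,N\}}{256k}.\tag{14}$$

Define times by $\tau_1=1$, by $\tau_{t+1}=\tau_t+p+1$ for $t<u$, and by $\tau_{t+1}=\tau_t+1$ for $t\ge u$. Thus $\tau_{T-1}=T-1+(u-1)p$.

Since $2kp<s$, Lemma 7 gives, for each $1\le t<u$, different sets $A_t=\{a_{t,j}\}_{j\in\mathbb Z_s}$ and $B_t=\{b_{t,j}\}_{j\in\mathbb Z_s}$ of positive offsets with

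$$\sum_{A_t}g_l=\sum_{B_t}g_l\qquad\text{for }\tau_t<l<\tau_{t+1}.\tag{15}$$

**The two graphs.** Both graphs have a root $o$ and blocks $V_t=\{t\}\times\{0,1\}\times\mathbb Z_{s_t}$ for $1\le t\le T-1$. Here $s_t=s$ for $t\le u$, and $s_t=2$ otherwise. The middle coordinate divides $V_t$ into halves $V_t^0$ and $V_t^1$. The edges are as follows, with reversed edges carrying the negated offsets.

1. Each node of $V_1^0$ has an edge to $o$ with offset $\pi/8$.
2. For $t<u$, each node $(t+1,\epsilon,i)$ has an edge to every node $(t,\epsilon',i')$. Its offset is $a_{t,i-i'}$ if $\epsilon=\epsilon'$, and $b_{t,i-i'}$ otherwise.
3. For $u\le t<T-1$, each node of $V_{t+1}^\epsilon$ has an edge to every node of $V_t^\epsilon$, with offset $\pi/8$.
4. The last block carries a perfect matching with offset $0$. In $\mathcal G$, the partner of $(T-1,\epsilon,i)$ is $(T-1,\epsilon,i+s_{T-1}/2)$. In $\mathcal H$, it is $(T-1,1-\epsilon,i)$.

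Each graph has $1+2su+4(T-1-u)\le N/2+4T\le N$ nodes and maximum degree at most $4s\le\Delta$.

**The strong test distinguishes them at round $T$.** Within either graph, the nodes of one half have identical multisets of offsets toward each half and toward $o$. So strong colors are always constant on halves.

Round 1 separates $V_1^0$ from $V_1^1$, since only the former has an edge of positive offset. Suppose that round $t$ separates the halves of $V_t$. The edges of positive offset at $V_{t+1}$ are exactly those leading to $V_t$, and the two halves of $V_{t+1}$ have different multisets toward $V_t^0$. Hence round $t+1$ separates them.

In particular, round $T-1$ separates the halves of the last block in each graph. Some node of $\mathcal G$ then has an edge of offset $0$ to a node of its own color, and no node of $\mathcal H$ does. Round $T$ detects this difference.

**The network does not distinguish them by layer $\tau_{T-1}$.** Regard each block, each half and the root as including its copies in both graphs. We claim that, for $l\le\min\{L,\tau_{T-1}\}$:

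- $\mathbf h^{(l)}$ is constant on the root and on each half;
- $\mathbf h^{(l)}$ is constant on the whole block $V_t$ whenever $l<\tau_t$.

Both statements hold for $l=0$. Assume them for $l-1$. Since $l-1<\tau_{T-1}$, the features $\mathbf h^{(l-1)}$ are constant on the last block, so all matching edges carry the same message. The other edges are identical in the two graphs, and along them the nodes of one half have the same offsets toward each half and toward $o$. This proves the first statement for $l$.

For the second statement, let $1\le l<\tau_t$, so that $t\ge2$. The features $\mathbf h^{(l-1)}$ are constant on $V_t$, and also on $V_{t+1}$ if that block exists. All nodes of $V_t$ have the same multiset of offsets toward $V_{t+1}$. Only the messages from $V_{t-1}$ remain to be compared.

If $l\le\tau_{t-1}$, then $\mathbf h^{(l-1)}$ is constant on $V_{t-1}$. All nodes of $V_t$ have the same multiset of offsets toward that block, so the messages agree.

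Otherwise $\tau_{t-1}<l<\tau_t$, which forces $t-1<u$. Let $\mathbf x_0$ and $\mathbf x_1$ be the features of the two halves of $V_{t-1}$. Through operator $r$, a node of $V_t^\epsilon$ receives

$$\Big(\sum_{A_{t-1}}g_{l,r}\Big)\mathbf x_\epsilon+\Big(\sum_{B_{t-1}}g_{l,r}\Big)\mathbf x_{1-\epsilon}.$$

By (15), this does not depend on $\epsilon$. The claim follows.

A network with $L\le\tau_{T-1}$ therefore gives $\mathcal G$ and $\mathcal H$ the same output. Matching $T$ rounds requires $L\ge T+(u-1)p$, and (14) completes the proof of Theorem 2. ∎

## E Shared Laplacians are not as expressive as layer-wise Laplacians

We prove Theorem 3. If $\Delta\le2k$, Lemma 4 applies with $j=1$ in every round, since it then requires distinct scales only within one layer. Hence $Q_T$ refines $P_T$ on the disjoint union of any two graphs, and Lemma 6 gives the first statement.

For the converse, let $g_r(x)=\exp(\mathrm i(\pi/4+\psi_r(x)))$ and $s=2k+1$. Lemma 7 gives different sets $A=\{a_j\}_{j\in\mathbb Z_s}$ and $B=\{b_j\}_{j\in\mathbb Z_s}$ of positive offsets with $\sum_Ag_r=\sum_Bg_r$ for all $r$. Since $\psi_r$ is odd, $g_r(-x)=\mathrm i\,\overline{g_r(x)}$. So the sums over $-A$ and $-B$ agree as well.

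Take two copies of the complete bipartite graph $K_{s,s}$. Give the edge from left node $i$ to right node $j$ the offset $a_{i-j}$ in the first copy and $b_{i-j}$ in the second. Left nodes see the offsets $A$ or $B$, and right nodes see $-A$ or $-B$. The strong test therefore distinguishes the two graphs in one round.

On the other hand, each operator has one common row sum on the left nodes of both graphs, and one common row sum on the right nodes. By induction on the layer, all left nodes of both graphs share one feature vector, and all right nodes share one feature vector. The outputs agree at every depth. ∎
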